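# QUALIFIED OPTIMALITY CONDITIONS AT ALMOST EVERY LEVEL FOR ELLIPTIC CONTROL PROBLEMS WITH FINITELY MANY POINTWISE EQUALITY STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control problems governed by a monotone semilinear elliptic equation, with bounded controls, any finite number of pointwise equality state constraints, and inequality state constraints. The data are of class $C^1$ in the state, and the control is assumed to act on a set of positive measure. We prove that, for almost every right hand side of the constraints, every $L^1$-local solution satisfies Pontryagin's principle in qualified form. This extends to these equality constraints a theorem of Clarke on inequalities. We then take a linear control with bound constraints, a cost that is strongly convex in the control with Lipschitz derivative, and $m$ constraints at points. In this case Casas' regularity assumption holds at every $L^1$-local solution, except for right hand sides in a set of Hausdorff dimension at most $m-1/2$. For two equality constraints this set meets each line parallel to an axis in dimension at most $1/2$, and an example attains this bound.

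**Mathematics Subject Classification.** 49K20, 49K40, 35J61, 90C31.

## 1. Introduction

This paper is concerned with the constraint qualification for semilinear elliptic control problems in which the state must take prescribed values $\sigma_j$ at finitely many points. We call $\sigma=(\sigma_j)_j$ the *level* of the constraints. Our aim is to show that, at almost every level, no qualification has to be assumed.

For problems with bound constraints on the control, Casas [6] derived first and second order necessary conditions and the Lipschitz continuity of optimal controls from one regularity assumption, recalled in (4.1) below. This is the framework in which the numerical analysis of such problems has been developed; see [7] and the related work [16]. Casas asked whether the assumption is realistic. He showed that, for a strongly convex cost and apart from trivial cases, it is equivalent to the existence of Lagrange multipliers. This does not tell us how often either property holds.

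For inequality constraints there is a classical answer. The optimal value is monotone in the level, hence differentiable almost everywhere, and Clarke [10] deduced that almost all problems are normal. Qualified versions of Pontryagin's principle for partial differential equations have been obtained under stability hypotheses of the same kind; see Bonnans and Casas [2], Casas [5], and Casas, Raymond and Zidani [8].

An equality constraint destroys the monotonicity. In finite dimension one can use Sard's theorem instead, for smooth or semi-algebraic data [12, 20]. That theorem fails on infinite dimensional spaces, even for polynomials [14, 15], and here the set of controls is not a manifold either. To our knowledge, no almost everywhere result was available for pointwise equality constraints.

We prove three results. Local solutions are always understood in the $L^1$ sense.

* Under the assumptions (A1)–(A3) below, which involve no convexity, Pontryagin's principle holds in qualified form at every local solution for almost every level. The multipliers of global solutions are dominated by a locally integrable function of the level (Theorem 3.1).
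* For the problem of [6] with a strongly convex cost and $m$ constraints, the regularity assumption holds at every local solution outside a set of levels of dimension at most $m-1/2$ (Theorem 4.1). At all other levels, the conclusions of [6] hold with no constraint qualification (Corollary 4.1).
* Exceptional levels do occur inside the attainable set. We construct a problem with two equality constraints and a Cantor set of levels, of dimension $1/2$, at which the unique solution is discontinuous and has no multiplier (Theorem 5.1). This is the largest dimension possible on a line parallel to an axis.

The proofs rest on two observations. First, a control at which the qualification fails can still be moved so as to displace the level in an open cone of directions. This follows from unique continuation, as in [6], and it restores monotonicity with respect to a cone that depends on the control. Second, for the problem of [6] such a control is bang-bang. Smoothing its jump lowers the cost by an amount of order $\varepsilon$ and changes the level only by $O(\varepsilon^2)$.

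The link between cone conditions and differentiability is known in nonsmooth analysis [3, 9, 18], and interior regularity of attainable sets has been exploited for ordinary differential equations in [4]. The mixing of controls in Lemma 2.2 is the classical chattering construction [21].

The paper is organized as follows. Section 2 states the problem and constructs the variations. Section 3 is devoted to the first order conditions and Section 4 to the regularity assumption. The example is given in Section 5.

## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be open, bounded and connected, with boundary $\Gamma$ of class $C^{1,1}$. Let
$$Ay=-\sum_{i,j=1}^n\partial_{x_j}[a_{ij}\partial_{x_i}y]+a_0y$$
be uniformly elliptic, with $a_{ij}\in C^{0,1}(\bar\Omega)$ and $0\le a_0\in L^\infty(\Omega)$. We fix $p>n$ and write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The state $y_u$ associated with a control $u$ solves
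$$Ay+f(x,y,u)=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$

Let $m=n_e+n_i\geq 1$. Given distinct points $x_j\in\Omega$, nonempty compact sets $K_j\subset\Omega$ and functions $g_j$, we put
$$E_j(u)=y_u(x_j)\quad(j\le n_e),\qquad E_j(u)=\max_{x\in K_j}g_j(x,y_u(x))\quad(n_e<j\le m).$$
For $\sigma\in\mathbb R^m$ the problem is
$$(\mathrm P_\sigma)\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L(x,y_u(x),u(x))\,dx,\\ u(x)\in\mathcal K(x)\ \text{ a.e. in }\Omega,\\ E_j(u)=\sigma_j,\ \ j\le n_e,\\ E_j(u)\le\sigma_j,\ \ n_e<j\le m.\end{cases}$$

We make the following assumptions.

**(A1)** $\mathcal K$ is a measurable multifunction whose values are nonempty compact subsets of a fixed ball of $\mathbb R^{n_u}$.

**(A2)** The functions $f$ and $L$ are measurable in $x$, and $f,f_y,L,L_y$ are continuous in $(y,u)$. For every $M$ there are a constant $C_M$ and functions $\psi_M\in L^p(\Omega)$, $\tilde\psi_M\in L^1(\Omega)$ such that
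$$0\le f_y\le C_M,\qquad |f|+|L_y|\le\psi_M,\qquad |L|\le\tilde\psi_M\qquad\text{for }|y|,|u|\le M.$$
The functions $g_j$ and $\partial_yg_j$ are continuous on $K_j\times\mathbb R$.

**(A3)** If $y$ is a uniform limit of states, then $f(x,y(x),\cdot)$ is nonconstant on $\mathcal K(x)$ for all $x$ in some set of positive measure.

For instance, (A3) holds if $f=f_0(x,y)-\chi_\omega(x)u$, where $|\omega|>0$ and $\mathcal K(x)$ contains two points.

We denote by $\mathcal U$ the set of measurable selections of $\mathcal K$, with the $L^1$ distance. This is a separable metric space. It contains a countable family whose values are dense in $\mathcal K(x)$ for almost every $x$. The set of feasible controls of $(\mathrm P_\sigma)$ is denoted by $\mathcal U_\sigma$, and a *local solution* is a local minimizer of $J$ on $\mathcal U_\sigma$ for this distance. Any $L^q$ norm with $q<\infty$ gives the same notion.

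Let us collect some standard facts; see [13]. If $0\le c\in L^\infty(\Omega)$, then $A+c$ and $A^*+c$ are isomorphisms from $W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega)\subset C^1(\bar\Omega)$ onto $L^p(\Omega)$. The solution $\varphi_j^c\in W_0^{1,s}(\Omega)$, $s<n/(n-1)$, of $A^*\varphi+c\varphi=\delta_{x_j}$ is nonnegative. It is Lipschitz on compact subsets of $\Omega\setminus\{x_j\}$, and
$$z(x_j)=\int_\Omega\varphi_j^c\,(Az+cz)\,dx\qquad\forall z\in W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega).$$
The corresponding bounds depend on $c$ only through $\|c\|_\infty$. By (A2) and the maximum principle, the states form a bounded subset of $W^{2,p}(\Omega)$. The maps $u\mapsto y_u\in C(\bar\Omega)$ and $J$ are continuous on $\mathcal U$, and $J$ is bounded.

**Lemma 2.1.** *If $\sum_j\xi_j\varphi_j^c$ vanishes on a set of positive measure, then $\xi=0$.*

*Proof.* This function solves $A^*\varphi+c\varphi=0$ in the connected set $\Omega\setminus\{x_j\}_j$. The leading coefficients are Lipschitz and the others are bounded. A solution of such an equation that vanishes on a set of positive measure vanishes identically [11, 17]. Hence $\sum_j\xi_j\delta_{x_j}=0$. □

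For $u,w\in\mathcal U$ let $z_{u,w}$ be the solution of
$$Az+f_y(x,y_u,u)z=f(x,y_u,u)-f(x,y_u,w)\ \text{ in }\Omega,\qquad z=0\ \text{ on }\Gamma,$$
and put
$$\delta J_{u,w}=\int_\Omega\big[L_y(x,y_u,u)z_{u,w}+L(x,y_u,w)-L(x,y_u,u)\big]dx.$$
Both are bounded independently of $u$ and $w$, and $z_{u,w}\in C(\bar\Omega)$ depends continuously on $u$.

**Lemma 2.2.** *Let $u,w_1,\dots,w_N\in\mathcal U$ and $T=\{t\in[0,1]^N:\sum_it_i\le1\}$. There are controls $u_{t,k}\in\mathcal U$, continuous with respect to $t\in T$, such that, uniformly in $t$ as $k\to\infty$,*
$$y_{u_{t,k}}\to y_t\ \text{ in }C(\bar\Omega),\qquad J(u_{t,k})\to J_t,\qquad\|u_{t,k}-u\|_1\to\sum_it_i\|w_i-u\|_1 .$$
*The limits satisfy*
$$y_t=y_u+\sum_it_iz_{u,w_i}+o(|t|)\ \text{ in }C(\bar\Omega),\qquad J_t=J(u)+\sum_it_i\,\delta J_{u,w_i}+o(|t|), \tag{2.2}$$
*with remainders that are uniform with respect to $u,w_1,\dots,w_N$.*

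*Proof.* Put
$$f_t(x,y)=\Big(1-\sum_it_i\Big)f(x,y,u)+\sum_it_if(x,y,w_i)$$
and define $L_t$ in the same way. Let $y_t$ solve $Ay+f_t(x,y)=0$ with zero boundary values, and let $J_t=\int_\Omega L_t(x,y_t)\,dx$. Subtracting the equations gives $\|y_t-y_{t'}\|_\infty\le C|t-t'|$.

The function $r=y_t-y_u-\sum_it_iz_{u,w_i}$ satisfies
$$Ar+f_y(x,y_u,u)r=-\big[f(x,y_t,u)-f(x,y_u,u)-f_y(x,y_u,u)(y_t-y_u)\big]+O(|t|^2).$$
Consider the modulus of continuity of $f_y(x,\cdot,\cdot)$ on a fixed bounded set. It is bounded and tends to zero for almost every $x$, hence also in $L^p(\Omega)$. This gives the first expansion in (2.2). The second follows in the same way.

Define $u_{t,k}(x)=w_i(x)$ if the fractional part of $k$ times the first coordinate of $x$ lies in $[t_1+\dots+t_{i-1},\,t_1+\dots+t_i)$. Elsewhere put $u_{t,k}(x)=u(x)$. If $t^k\to t$, the characteristic function of the $i$-th of these sets for $u_{t^k,k}$ converges weakly$^*$ to $t_i$. The states of $u_{t^k,k}$ are relatively compact in $C(\bar\Omega)$, and each cluster point solves the equation of $y_t$. The three limits therefore hold along every such sequence, and so they hold uniformly. □

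Given $l$ points $x_1,\dots,x_l$ and $w=(w_1,\dots,w_l)\in\mathcal U^l$, we write
$$Y(u)=(y_u(x_j))_{j\le l},\qquad\mathcal M(u,w)=(z_{u,w_i}(x_j))_{j,i\le l}.$$

**Lemma 2.3.** *Let $\mathcal M_0$ be an invertible $l\times l$ matrix. Let $\mathcal C\subset\mathbb R^l$ be a closed cone such that $\mathcal M_0^{-1}v\in(0,\infty)^l$ for all $v\in\mathcal C\setminus\{0\}$. There are $r,C>0$ with the following property. If $|\mathcal M(u,w)-\mathcal M_0|<r$, $v\in\mathcal C$ and $|v|\le r$, then some $u'\in\mathcal U$ satisfies*
$$Y(u')=Y(u)+v,\qquad\|u'-u\|_1+\|y_{u'}-y_u\|_\infty+|J(u')-J(u)|\le C|v|.$$

*Proof.* We may assume $v\ne0$. There is $\theta\in(0,1)$, independent of $v$, such that the closed ball $D$ of center $\mathcal M_0^{-1}v$ and radius $\theta|\mathcal M_0^{-1}v|$ lies in $[0,\infty)^l$. For small $r$ it lies in $T$. By Lemma 2.2, the continuous map
$$t\mapsto t+\mathcal M_0^{-1}\big(v-Y(u_{t,k})+Y(u)\big)$$
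differs from the center of $D$ by at most $Cr|t|+o(|t|)+\epsilon_k$, where $\epsilon_k\to0$. It therefore maps $D$ into itself, if $r$ is small and then $k$ is large. Brouwer's theorem provides a fixed point $t$, and we take $u'=u_{t,k}$. Since $|t|\le C|v|$, the estimates follow from Lemma 2.2 for large $k$. □

## 3. First order optimality conditions

The Hamiltonian of the problem is $H(x,y,u,\varphi)=L(x,y,u)-\varphi f(x,y,u)$.

**Theorem 3.1.** *Assume (A1)–(A3). There are a Lebesgue null set $Z\subset\mathbb R^m$ and a function $\Lambda\in L^1_{loc}(\mathbb R^m)$ with the following property. Let $\sigma\notin Z$, and let $\bar u$ be any local solution of $(\mathrm P_\sigma)$, with state $\bar y$. Then there exist $\bar\lambda\in\mathbb R^m$, $\bar\varphi\in W_0^{1,s}(\Omega)$ for all $s<n/(n-1)$, and, for $j>n_e$, nonnegative measures $\bar\mu_j$ of mass $\bar\lambda_j$ concentrated on $\{x\in K_j:g_j(x,\bar y(x))=\sigma_j\}$, such that*
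$$A^*\bar\varphi+f_y(x,\bar y,\bar u)\bar\varphi=L_y(x,\bar y,\bar u)+\sum_{j\le n_e}\bar\lambda_j\delta_{x_j}+\sum_{j>n_e}\partial_yg_j(x,\bar y)\bar\mu_j, \tag{3.1}$$
$$H(x,\bar y(x),\bar u(x),\bar\varphi(x))=\min_{k\in\mathcal K(x)}H(x,\bar y(x),k,\bar\varphi(x))\quad\text{a.e. in }\Omega. \tag{3.2}$$
*For every $\rho>|\bar\lambda|$, the control $\bar u$ is a local minimizer on $\mathcal U$ of*
$$J+\rho\sum_{j\le n_e}|E_j-\sigma_j|+\rho\sum_{j>n_e}(E_j-\sigma_j)^+ . \tag{3.3}$$
*If $\bar u$ is a global solution, the multiplier can be chosen with $|\bar\lambda|\le\Lambda(\sigma)$.*

Let us say that $\mathcal N\subset\mathcal U$ has the *cone property* if there are constants $r,C>0$ and a convex cone $\mathcal C$, generated by a basis of $\mathbb R^m$, for which the following holds. Whenever $\sigma\in\mathbb R^m$, $u\in\mathcal N\cap\mathcal U_\sigma$, $v\in\mathcal C$ and $|v|\le r$,
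$$\exists u'\in\mathcal U_{\sigma+v}:\qquad\operatorname{dist}(u',u)\le C|v|,\qquad J(u')\le J(u)+C|v|. \tag{3.4}$$
The next lemma is valid for any bounded function $J$ on a separable metric space $\mathcal U$ and any family of subsets $\mathcal U_\sigma$.

**Lemma 3.1.** *Let $\mathcal N_1,\mathcal N_2,\dots$ be open sets with the cone property. There is a null set $Z$ such that the following holds. If $\sigma\notin Z$ and $\bar u\in\bigcup_i\mathcal N_i$ is a local minimizer of $J$ on $\mathcal U_\sigma$, then there are $\bar\lambda\in\mathbb R^m$ and a neighborhood $\mathcal N$ of $\bar u$ with*
$$\inf\{J(u):u\in\mathcal N\cap\mathcal U_{\sigma'}\}\ge J(\bar u)-\bar\lambda\cdot(\sigma'-\sigma)+o(|\sigma'-\sigma|)\quad\text{as }\sigma'\to\sigma. \tag{3.5}$$
*If finitely many $\mathcal N_i$ cover $\mathcal U$, there is $\Lambda\in L^1_{loc}(\mathbb R^m)$ such that one can take $|\bar\lambda|\le\Lambda(\sigma)$ for global minimizers.*

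*Proof.* Let $\mathcal N$ be an open set with the cone property, and let $B\subset\mathbb R^m$ be an open ball of diameter at most $r$. Choose a linear form $\ell$ with $\ell(v)\ge C|v|$ on $\mathcal C$, and a number $M\ge J(u)-\ell(\sigma')$ for all $u\in\mathcal N$ and $\sigma'\in B$. For $\sigma\in\mathbb R^m$ define
$$W(\sigma)=\inf\Big(\{M\}\cup\{J(u)-\ell(\sigma'):\ \sigma'\in B,\ \sigma-\sigma'\in\mathcal C,\ u\in\mathcal N\cap\mathcal U_{\sigma'}\}\Big).$$
This function is bounded, and $W(\sigma+v)\le W(\sigma)$ for $v\in\mathcal C$. In the coordinates given by the generators of $\mathcal C$, it is monotone in each variable. Such a function is measurable and Fréchet differentiable almost everywhere [9]. Integrating along lines parallel to the generators shows that $\nabla W\in L^1_{loc}(\mathbb R^m)$. By construction,
$$J(u)\ge W(\sigma')+\ell(\sigma')\qquad\text{if }\sigma'\in B\text{ and }u\in\mathcal N\cap\mathcal U_{\sigma'}. \tag{3.6}$$

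Now let $\sigma\in B$ and $\bar u\in\mathcal N\cap\mathcal U_\sigma$. Suppose that $\bar u$ minimizes $J$ among the elements of $\mathcal U_\sigma$ within distance $\operatorname{diam}\mathcal N+C\operatorname{diam}B$ of it. Take any pair $(\sigma',u)$ admitted in the definition of $W(\sigma)$. Then (3.4), with $v=\sigma-\sigma'$, gives $u'\in\mathcal U_\sigma$ within that distance. Hence
$$J(\bar u)\le J(u')\le J(u)+\ell(\sigma)-\ell(\sigma').$$
It follows that $J(\bar u)=W(\sigma)+\ell(\sigma)$. If $W$ is differentiable at $\sigma$, this equality and (3.6) give (3.5) with $\bar\lambda=-\nabla(W+\ell)(\sigma)$.

We apply the construction to the countably many pairs $(\mathcal N_i\cap O,B)$, where $O$ runs over a countable base of $\mathcal U$ and $B$ over the sufficiently small rational balls. Every local minimizer in $\bigcup_i\mathcal N_i$ satisfies the condition of the previous paragraph for one of these pairs. We let $Z$ be the union of the sets on which the corresponding functions $W$ are not differentiable.

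For global minimizers no restriction on $\operatorname{diam}\mathcal N$ is needed. We then use the finitely many $\mathcal N_i$ that cover $\mathcal U$, each with a locally finite covering of $\mathbb R^m$ by admissible balls. We enlarge $Z$ accordingly and take for $\Lambda$ the sum of the functions $\chi_B|\nabla(W+\ell)|$. □

**Lemma 3.2.** *Under (A1)–(A3), $\mathcal U$ is a finite union of open sets with the cone property.*

*Proof.* If $n_e=0$, take $\mathcal C=[0,\infty)^m$ and $u'=u$. Otherwise we use Lemma 2.3 with $l=n_e$. To each invertible matrix we associate a closed convex cone with nonempty interior satisfying the hypothesis of that lemma, and the resulting radius. Countably many of the balls so obtained, with centers $\mathcal M_i$ and radii $r_i$, cover the set of invertible matrices. The sets
$$\mathcal N_i=\{u\in\mathcal U:\ |\mathcal M(u,w)-\mathcal M_i|<r_i\text{ for some }w\in\mathcal U^{n_e}\}$$
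are open.

Let $\mathcal C_i$ be the cone associated with $\mathcal M_i$, and write $v^e$ for the first $n_e$ components of $v\in\mathbb R^m$. For $u\in\mathcal N_i$ and small $v^e\in\mathcal C_i$, Lemma 2.3 provides $u'$ with $Y(u')=Y(u)+v^e$ and $E_j(u')\le E_j(u)+C'|v^e|$ for $j>n_e$. Thus (3.4) holds on the convex cone
$$\{v:\ v^e\in\mathcal C_i,\ v_j\ge C'|v^e|\text{ for }j>n_e\}.$$
This cone has nonempty interior, so $\mathcal N_i$ has the cone property.

Suppose that there are controls $u_k\notin\mathcal N_1\cup\dots\cup\mathcal N_k$. Along a subsequence,
$$y_{u_k}\to y\ \text{ in }C(\bar\Omega),\qquad f_y(\cdot,y_{u_k},u_k)\overset{*}{\rightharpoonup}c\ \text{ in }L^\infty(\Omega),\qquad f(\cdot,y_{u_k},u_k)\rightharpoonup g\ \text{ in }L^p(\Omega).$$
For each $w\in\mathcal U$, the functions $z_{u_k,w}$ converge uniformly to the solution of $Az+cz=g-f(x,y,w)$. Its values at the points $x_j$ form the vector
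$$\Big(\int_\Omega\varphi_j^c\,[g-f(x,y,w)]\,dx\Big)_{j\le n_e}.$$

These vectors span $\mathbb R^{n_e}$. Indeed, let $\xi$ be orthogonal to all of them, and put $\varphi=\sum_j\xi_j\varphi_j^c$. Then $\int_\Omega\varphi\,[f(x,y,w)-f(x,y,w')]\,dx=0$ for all $w,w'\in\mathcal U$. Since controls can be patched along measurable sets, the integrand vanishes almost everywhere. Using the countable dense family of selections and (A3), we find that $\varphi=0$ on a set of positive measure. Lemma 2.1 gives $\xi=0$.

Consequently $\mathcal M(u_k,w)$ converges to an invertible matrix for a suitable $w\in\mathcal U^{n_e}$. The subsequence then lies eventually in a single $\mathcal N_i$, which is a contradiction. □

*Proof of Theorem 3.1.* The two lemmas provide $Z$, $\Lambda$ and $\bar\lambda$. For $u$ near $\bar u$, use (3.5) with $\sigma_j'=E_j(u)$ for $j\le n_e$ and $\sigma_j'=\max\{E_j(u),\sigma_j\}$ for $j>n_e$. This proves the assertion on (3.3).

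Next take $u=\bar u$ and vary one component $\sigma_j'$, $j>n_e$. This shows that $\bar\lambda_j\ge0$, and that $\bar\lambda_j=0$ if $E_j(\bar u)<\sigma_j$. Finally, the choice $\sigma'=\sigma+E(u)-E(\bar u)$ gives
$$J(u)-J(\bar u)+\bar\lambda\cdot(E(u)-E(\bar u))\ge o(|E(u)-E(\bar u)|)\qquad\text{for }u\text{ near }\bar u.$$

We apply this inequality to the controls $u_{st,k}$ of Lemma 2.2 built from $\bar u$. Let $k\to\infty$, divide by $s$, and let $s\downarrow0$. If $K_j^0$ is the set where $g_j(\cdot,\bar y)$ attains its maximum on $K_j$, we obtain
$$\eta+\sum_{j\le n_e}\bar\lambda_jz(x_j)+\sum_{j>n_e}\bar\lambda_j\max_{x\in K_j^0}\partial_yg_j(x,\bar y(x))z(x)\ge0$$
for every $(\eta,z)$ in the convex hull of $\{(\delta J_{\bar u,w},z_{\bar u,w}):w\in\mathcal U\}$.

Each maximum is a maximum of integrals over the weakly$^*$ compact convex set of probability measures on $K_j^0$. By the minimax theorem, there are such measures $\pi_j$ for which the inequality holds for all $(\eta,z)$, with each maximum replaced by the integral against $\pi_j$. Put $\bar\mu_j=\bar\lambda_j\pi_j$ and define $\bar\varphi$ by (3.1). Testing (3.1) with $z_{\bar u,w}$ yields
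$$\int_\Omega\big[H(x,\bar y,w,\bar\varphi)-H(x,\bar y,\bar u,\bar\varphi)\big]dx\ge0\qquad\forall w\in\mathcal U.$$
Patching $\bar u$ with the members of the countable dense family gives (3.2). □

**Remark 3.1.** Assumption (A3) and the pointwise form of the equalities serve only to show that the sets $\mathcal N_i$ cover $\mathcal U$. Suppose instead that the equalities are $\Phi(y_u)=\sigma^e$, with $\Phi:C(\bar\Omega)\to\mathbb R^{n_e}$ of class $C^1$, as for integral constraints. Lemma 2.3 remains valid for the matrix with columns $\Phi'(y_u)z_{u,w_i}$. Hence, for almost every level, the qualified principle holds at every local solution for which the vectors $\Phi'(\bar y)z_{\bar u,w}$, $w\in\mathcal U$, span $\mathbb R^{n_e}$. In (3.1) the Dirac masses are then replaced by the measures $\Phi_j'(\bar y)$. This spanning condition is much weaker than a constraint qualification, which for equalities requires the same vectors to span *positively*.

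## 4. The regularity assumption

We now turn to the problem of [6], and assume the following in addition to (A2).

**(A4)** We have $f(x,y,u)=f_0(x,y)-u$ and $\mathcal K(x)=[\alpha(x),\beta(x)]$, where $\alpha,\beta\in C^{0,1}(\bar\Omega)$ and $\alpha<\beta$ on $\bar\Omega$. Also $E_j(u)=y_u(x_j)$ for all $j\le m$, with distinct points $x_j$. The derivative $L_u$ exists and is Lipschitz in $(x,y,u)$ on bounded sets, and $L-\nu u^2/2$ is convex in $u$ for some $\nu>0$.

Then (A1) and (A3) hold. Writing $\varphi_{ju}=\varphi_j^c$ for $c=\partial_yf_0(\cdot,y_u)$, we have $E_j'(u)h=\int_\Omega\varphi_{ju}h\,dx$.

For $\bar u\in\mathcal U_\sigma$ let $I_0=\{j:E_j(\bar u)=\sigma_j\}$ and $\Omega_\varepsilon=\{x:\alpha(x)+\varepsilon<\bar u(x)<\beta(x)-\varepsilon\}$. Following [6], we call $\bar u$ *regular* if
$$\begin{cases}\exists\varepsilon>0\text{ and }\{\bar w_j\}_{j\in I_0}\subset L^\infty(\Omega),\text{ vanishing outside }\Omega_\varepsilon,\text{ such that}\\ E_i'(\bar u)\bar w_j=\delta_{ij},\quad i,j\in I_0.\end{cases} \tag{4.1}$$

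**Theorem 4.1.** *Assume (A2) and (A4). Let $S$ be the set of levels $\sigma$ for which $(\mathrm P_\sigma)$ has a local solution that is not regular.*

1. *$S$ has $\sigma$-finite $(m-\frac12)$-dimensional Hausdorff measure. In particular, $\dim_HS\le m-\frac12$.*
2. *If $m=n_e=2$, then $\mathcal H^{1/2}(S\cap\mathcal D)=0$ for every line $\mathcal D$ parallel to a coordinate axis.*
3. *The set of levels for which $\mathcal U_\sigma\ne\emptyset$ and all global solutions are regular is open in $\mathbb R^m$.*

A control is *bang-bang* if it equals $\alpha(x)$ or $\beta(x)$ for almost every $x$.

**Lemma 4.1.** *A control $\bar u\in\mathcal U_\sigma$ fails to be regular if and only if it is bang-bang and $I_0\neq\emptyset$.*

*Proof.* If $\bar u$ is bang-bang, every $\Omega_\varepsilon$ is a null set, so (4.1) fails unless $I_0=\emptyset$. Otherwise some $\Omega_\varepsilon$ has positive measure. By Lemma 2.1 the functions $\varphi_{j\bar u}$ are linearly independent on that set. Hence $E'(\bar u)$ maps $L^\infty(\Omega_\varepsilon)$ onto $\mathbb R^m$. □

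The exponent $1/2$ comes from the following construction.

**Lemma 4.2.** *Let $\bar u$ be a bang-bang control different from $\alpha$ and from $\beta$. There are $c_0,C>0$ and, for all small $\varepsilon>0$, controls $u_\varepsilon\in\mathcal U$ such that*
$$\|u_\varepsilon-\bar u\|_1\le C\varepsilon,\qquad|E(u_\varepsilon)-E(\bar u)|\le C\varepsilon^2,\qquad J(u_\varepsilon)\le J(\bar u)-c_0\varepsilon.$$

*Proof.* Let $\chi$ be the characteristic function of $\{\bar u=\beta\}$. Since $\Omega\setminus\{x_j\}_j$ is connected, it contains a closed ball $B$ on which $\chi$ is not almost everywhere constant. Hence there are a unit vector $b$ and a nonnegative smooth function $\zeta$, supported in the interior of $B$, with $\int\chi\,\partial_b\zeta\,dx<0$. Therefore
$$\int\zeta(x)[\chi(x+\varepsilon b)-\chi(x)]\,dx=-\varepsilon\int\chi\,\partial_b\zeta\,dx+o(\varepsilon).$$
So, for some $c_1>0$ and all small $\varepsilon$, there is a set $X\subset\operatorname{supp}\zeta$ of measure exactly $c_1\varepsilon$ such that $\bar u=\alpha$ on $X$ and $\bar u=\beta$ on $X'=X+\varepsilon b\subset B$.

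Put $u_\varepsilon=(\alpha+\beta)/2$ on $X\cup X'$ and $u_\varepsilon=\bar u$ elsewhere. Then
$$h=u_\varepsilon-\bar u=\tfrac12(\beta-\alpha)(\chi_X-\chi_{X'}),$$
which gives the first estimate. For every Lipschitz function $\phi$ on $B$,
$$\Big|\int_X\phi\,dx-\int_{X'}\phi\,dx\Big|\le c_1\varepsilon^2\operatorname{Lip}(\phi). \tag{4.2}$$

Let $\bar y=y_{\bar u}$. The difference $z=y_{u_\varepsilon}-\bar y$ solves $Az+cz=h$, with $c\geq0$ bounded independently of $\varepsilon$. Thus $z(x_j)=\int_\Omega\varphi_j^ch\,dx=O(\varepsilon^2)$ by (4.2), which is the second estimate.

Likewise, for $g\in L^p(\Omega)$ we have $\int_\Omega gz\,dx=\int_\Omega\phi h\,dx$, where $\phi=(A^*+c)^{-1}g$ and $\|\phi\|_{C^1}\le C\|g\|_p$. Hence $\|z\|_{p'}\le C\varepsilon^2$, and (A2) gives
$$\int_\Omega|L(x,y_{u_\varepsilon},u_\varepsilon)-L(x,\bar y,u_\varepsilon)|\,dx\le C\varepsilon^2 .$$

Finally, the function $\phi(x)=\frac12\int_{\alpha(x)}^{\beta(x)}L_u(x,\bar y(x),s)\,ds$ is Lipschitz. By strong convexity,
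$$L(x,\bar y,u_\varepsilon)-L(x,\bar y,\bar u)\le\phi\,(\chi_X-\chi_{X'})-\frac\nu8(\beta-\alpha)^2(\chi_X+\chi_{X'}).$$
Integrating and using (4.2) once more, we obtain the third estimate. □

The set
$$\mathcal V(\bar u)=\{sE'(\bar u)(w-\bar u):\ s\ge0,\ w\in\mathcal U\}$$
is a convex cone. It spans $\mathbb R^m$ by Lemma 2.1, so it has nonempty interior. For a unit vector $e$ and $\theta>0$ put
$$\mathcal C(e,\theta)=\{se+v':\ s\ge0,\ v'\perp e,\ |v'|\le\theta s\}.$$

**Lemma 4.3.** *Let $\bar u$ be as in Lemma 4.2, and let $e$ be a unit vector in the interior of $\mathcal V(\bar u)$. For all sufficiently large integers $k$ the following holds. If $v\in\mathcal C(e,1/k)$ and $|v|\le k^{-2}$, there is $u'\in\mathcal U$ with*
$$E(u')=E(\bar u)+v,\qquad\|u'-\bar u\|_1\le\frac1k,\qquad J(u')\le J(\bar u)-\frac1k|v|^{1/2}. \tag{4.3}$$

*Proof.* The vector $e$ is a positive combination of $m$ linearly independent elements of $\mathcal V(\bar u)$. Hence there is $w\in\mathcal U^m$ such that $\mathcal M_0=\mathcal M(\bar u,w)$ is invertible and $\mathcal M_0^{-1}e\in(0,\infty)^m$. For some $\theta>0$, Lemma 2.3 then applies, with $l=m$ and the cone $\mathcal C(e,2\theta)$, to all controls $u$ near $\bar u$.

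Let $v\in\mathcal C(e,\theta)$ be small and nonzero, and put $\varepsilon=\tau|v|^{1/2}$. The vector $v'=v-E(u_\varepsilon)+E(\bar u)$ satisfies $|v'-v|\le C\tau^2|v|$. We fix $\tau$ so small that $v'\in\mathcal C(e,2\theta)$, $|v'|\le2|v|$ and $\|u_\varepsilon-\bar u\|_1\le|v|^{1/2}/2$. Lemma 2.3, applied to $u_\varepsilon$ and $v'$, gives $u'$ with $E(u')=E(\bar u)+v$ and
$$\|u'-\bar u\|_1\le\tfrac12|v|^{1/2}+C|v|,\qquad J(u')\le J(\bar u)-c_0\tau|v|^{1/2}+C|v|.$$
This implies (4.3) for large $k$. □

*Proof of Theorem 4.1.* (1) The levels for which $\alpha$ or $\beta$ is feasible with an active constraint lie in $2m$ hyperplanes. By Lemma 4.1, it remains to consider the pairs $(\sigma,\bar u)$ in which $\bar u$ is a bang-bang local solution different from $\alpha$ and $\beta$.

Fix a countable dense set of unit vectors that contains the coordinate directions and their opposites. For each pair there are a vector $e$ in this set and an integer $k$ such that the conclusion of Lemma 4.3 holds, and such that $\bar u$ minimizes $J$ among the elements of $\mathcal U_\sigma$ within distance $2/k$.

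By separability, the pairs can be distributed into countably many classes with the following properties. In each class $e$ and $k$ are fixed, the controls form a set of diameter at most $1/k$, and the levels form a set of diameter at most $k^{-2}$.

Let $(\sigma,u)$ and $(\tilde\sigma,\tilde u)$ belong to the same class, with $v=\tilde\sigma-\sigma\in\mathcal C(e,1/k)$. The control $u'$ that (4.3) associates with $u$ belongs to $\mathcal U_{\tilde\sigma}$ and lies within distance $2/k$ of $\tilde u$. Hence
$$|\tilde\sigma-\sigma|^{1/2}\le k\,(J(u)-J(\tilde u)). \tag{4.4}$$

Given $\delta\in(0,1)$, cover the levels of the class by $O(\delta^{1-m})$ tubes parallel to $e$ whose sections have diameter at most $\delta/k$. Take levels $\sigma^0,\dots,\sigma^N$ of the class in one tube, with $e\cdot(\sigma^{i+1}-\sigma^i)\ge\delta$. Their consecutive differences belong to $\mathcal C(e,1/k)$. Summing (4.4) gives
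$$N\delta^{1/2}\le k\,(\sup_{\mathcal U}J-\inf_{\mathcal U}J).$$
By choosing a maximal family of this kind in each tube, we cover the levels of the class with $O(\delta^{1/2-m})$ balls of radius $2\delta$. They therefore have finite $\mathcal H^{m-1/2}$ measure.

(2) Let $\mathcal D$ be parallel to $e_2=(0,1)$; the other case is symmetric. The controls $\alpha$ and $\beta$ contribute two levels. For any other control, the choices $w=\beta$ and $w=\alpha$ show that $\mathcal V(\bar u)$ contains vectors with positive and with negative first component, because $\varphi_{1\bar u}>0$ almost everywhere. The same is then true of its interior, which therefore meets the second axis. If the interior contains $0$, then $\mathcal V(\bar u)=\mathbb R^2$. In every case $e_2$ or $-e_2$ is interior to $\mathcal V(\bar u)$, so the classes can be formed with $e=\pm e_2$.

Identify $\mathcal D$ with $\mathbb R$, and let $F$ be the closure of the set of levels of one class on $\mathcal D$. By (4.4), the sums $\sum_i|s_{i+1}-s_i|^{1/2}$ are uniformly bounded over all increasing finite sequences in $F$. Thus $F$ has Lebesgue measure zero, and the lengths $d_i$ of its bounded gaps satisfy $\sum_id_i^{1/2}<\infty$.

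We conclude as in [1]. Remove the first $N$ gaps from the convex hull of $F$. The remaining intervals cover $F$, and the length of each is the sum of the gaps it contains. The square roots of these lengths therefore add up to at most $\sum_{i>N}d_i^{1/2}$, which tends to zero.

(3) Under (A4), both $J$ and $J-\frac\nu2\|\cdot\|_2^2$ are weakly lower semicontinuous on $\mathcal U\subset L^2(\Omega)$. In particular, every feasible problem has a solution.

Let $\sigma$ belong to the set in question, let $\bar u$ be a global solution, and let $\sigma^k\to\sigma$. By (4.1) and the inverse function theorem, for large $k$ there are controls $\bar u+\sum_{j\in I_0}s_j^k\bar w_j\in\mathcal U_{\sigma^k}$ with $s^k\to0$. So these problems are feasible, and $\limsup_k\inf(\mathrm P_{\sigma^k})\le J(\bar u)$.

Suppose that infinitely many of them have a global solution $u_k$ that is not regular. Along a subsequence, the $u_k$ are bang-bang, have a common active index, and converge weakly to some $u$. Then $u$ solves $(\mathrm P_\sigma)$ and $J(u_k)\to J(u)$. The lower semicontinuity of $J-\frac\nu2\|\cdot\|_2^2$ now gives $\limsup_k\|u_k\|_2\le\|u\|_2$, so the convergence is strong. Thus $u$ is a bang-bang solution with an active constraint. This contradicts the choice of $\sigma$. □

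**Corollary 4.1.** *Let $\Omega$ be connected, let $n\in\{2,3\}$, and let the data satisfy the assumptions (A1), (A2) and (3.8) of [6]. Outside a set of levels of Hausdorff dimension at most $m-1/2$, every local solution is Lipschitz in $\bar\Omega$, has a unique Lagrange multiplier, and satisfies the second order necessary conditions of [6, Theorem 4.1].*

*Proof.* Those assumptions imply (A2) and (A4). Theorems 3.2–3.4 and 4.1 of [6] give the stated properties for every regular local solution, so Theorem 4.1 applies. □

**Remark 4.1.** Theorem 4.1 uses only one derivative of $f_0$, however large $m$ is. It says nothing about feasible controls that are not optimal. Nor does it cover controls that are locally optimal only in the $L^\infty$ sense, since $u_\varepsilon-\bar u$ is not small in that norm.

## 5. An example

We now show that the exponent in Theorem 4.1(2) cannot be improved. Let $\Omega$ be the unit disc of $\mathbb R^2$, $A=-\Delta$, $\alpha=-1$, $\beta=1$ and $m=n_e=2$. The distinct points $x_1,x_2$ are arbitrary.

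**Theorem 5.1.** *There are data*
$$f_0(x,y)=y+\kappa(x)F(x,y),\qquad L(x,y,u)=\kappa(x)y+\frac\nu2u^2,$$
*satisfying (A2) and (A4), with $F_{yy}$ bounded and uniformly continuous, for which the following holds. A line parallel to the second axis contains a compact set $S_0$ of Hausdorff dimension $1/2$, made of interior points of $E(\mathcal U)$. For every $\sigma\in S_0$, problem $(\mathrm P_\sigma)$ has a unique global solution. This solution is bang-bang and discontinuous, and it satisfies (3.1)–(3.2) for no $\bar\lambda$.*

*Proof.* We take $\kappa=\chi_\omega/|\omega|$, where $\omega$ is a disc of center $x_0$ and radius $\rho$. The parameters $\rho,\bar a,\tau,\nu$ will be chosen small, in this order. Constants denoted by $C$ do not depend on them.

*Step 1. A family of bang-bang controls.* Let $G^c(x,x')$ be the Dirichlet Green's function of $-\Delta+1+c\kappa$, for a real number $c$ near $0$. Put
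$$G_j^c=G^c(\cdot,x_j),\qquad\phi_{c,\theta}=G_2^c-\theta G_1^c.$$
We omit the superscript when $c=0$; those functions do not depend on $\omega$.

The quotient $G_2/G_1$ tends to $0$ at $x_1$ and to $\infty$ at $x_2$. By Hopf's lemma it is bounded away from zero near $\Gamma$. Fix a small regular value $\theta_0>0$ of this quotient, and put $\phi=\phi_{0,\theta_0}$. The zero set $\Sigma$ of $\phi$ in $\Omega$ is a nonempty smooth compact curve, and $\nabla\phi\ne0$ on $\Sigma\cup\Gamma$.

Endow $L^2(\Sigma)$ with the scalar product $\langle g,h\rangle=2\int_\Sigma gh\,|\nabla\phi|^{-1}ds$. Let $\Pi$ be the orthogonal projection onto the complement of $G_1|_\Sigma$.

There is $x_0\ne x_2$ with $\phi(x_0)>0$ and $\Pi G(x_0,\cdot)\ne0$. Otherwise, for distinct $s,s'\in\Sigma$, the functions $G(\cdot,s)$ and $G(\cdot,s')$ would be proportional on an open set. By analyticity they would be proportional everywhere, which is impossible because their poles differ. Set
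$$q=\phi(x_0)\,\langle\Pi G(x_0,\cdot),\Pi G(x_0,\cdot)\rangle>0.$$
Fix a closed disc $B\subset\Omega\setminus\{x_2\}$ centered at $x_0$ on which $\phi(x_0)/2<\phi<2\phi(x_0)$. We take $\rho$ less than half its radius.

For fixed $\rho$, we have $G_j^c-G_j\to0$ in $C^1(\bar\Omega)$ as $c\to0$. So for $(c,\theta)$ near $(0,\theta_0)$, the zero set of $\phi_{c,\theta}$ is a curve near $\Sigma$ that depends smoothly on $(c,\theta)$. Moreover
$$\tfrac12\phi(x_0)\le\phi_{c,\theta}\le2\phi(x_0)\ \text{ on }B,\qquad|\{|\phi_{c,\theta}|\le t\}|\le Ct\quad\forall t>0. \tag{5.1}$$

*Step 2. Construction of $F$.* Put $k_0=q\phi(x_0)/4$ and $\epsilon_0=\min\{1/2,k_0/4\}$. Let $\gamma\in C^1([0,\bar a])$ satisfy
$$\gamma\ge0,\qquad\gamma(0)=0,\qquad|\gamma'|\le\epsilon_0,$$
and let its zeros in $(0,\bar a)$ form a Cantor set $\mathcal A\subset[\bar a/3,2\bar a/3]$. We specify $\gamma$ in Step 4. Put $c(a)=a+\gamma(a)$.

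Given a $C^1$ function $\theta(a)$ with $\theta(0)=\theta_0$, define
$$\varphi^a=\phi_{a,\theta(a)},\qquad u^a=-\operatorname{sign}\varphi^a.$$
A dot denotes differentiation in $a$. The derivative $\dot u^a$ is the measure $-2\dot\varphi^a|\nabla\varphi^a|^{-1}ds$ on the zero set $\Sigma^a$ of $\varphi^a$. Let $z^a$ solve $(-\Delta+1+c(a)\kappa)z^a=\dot u^a$, that is,
$$z^a(x)=-2\int_{\Sigma^a}G^{c(a)}(x,\cdot)\,\frac{\dot\varphi^a}{|\nabla\varphi^a|}\,ds,\qquad\dot\varphi^a=(\partial_c\phi)_{a,\theta(a)}-\dot\theta(a)\,G_1^a.$$

We determine $\theta$ by the condition $z^a(x_1)=0$. The coefficient of $\dot\theta$ in this equation is positive. It is therefore a differential equation $\dot\theta=\Theta(a,c(a),\theta)$ with $\Theta$ smooth, and it has a solution on $[0,\bar a]$ if $\bar a$ is small, independently of $\gamma$.

At $a=0$ we have $\partial_c\phi=-g$, where $g=(-\Delta+1)^{-1}(\kappa\phi)$. The condition $z^0(x_1)=0$ means that $\dot\varphi^0=-\Pi g$ on $\Sigma$. Hence $z^0(x)=\langle G(x,\cdot),\Pi g\rangle$, and $\max_{\bar\omega}|z^0-q|\to0$ as $\rho\to0$. Taking $\rho$ and then $\bar a$ small, we obtain
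$$q/2\le z^a\le2q\quad\text{on }\bar\omega,\qquad0\le a\le\bar a.$$

For $x\in\bar\omega$ define
$$Y^a(x)=[(-\Delta+1)^{-1}u^0](x)+\int_0^az^b(x)\,db,\qquad F(x,Y^a(x))=\int_0^ac(b)z^b(x)\,db.$$
This defines $F(x,\cdot)$ on $[Y^0(x),Y^{\bar a}(x)]$, with
$$F_y(x,Y^a)=c(a),\qquad F_{yy}(x,Y^a)=\dot c(a)/z^a\in(0,3/q].$$
We extend it to a $C^2$ function on $\mathbb R$ by letting $F_{yy}$ decrease linearly to zero on an interval of length $\tau$ at each end. For small $\tau$,
$$|F_y|\le2\bar a,\qquad0\le F_{yy}\le3/q,\qquad|F_y|\le C\tau\ \text{ for }y\le Y^0(x). \tag{5.2}$$
Put $M_\rho=\|(-\Delta+1)^{-1}\kappa\|_\infty$. We require $2\bar a\le|\omega|$, so that $\partial_yf_0\ge0$, and $8M_\rho\bar a\le1$.

Consider $y^a=(-\Delta+1)^{-1}(u^a-\kappa F(\cdot,Y^a))$. On $\bar\omega\cup\{x_1,x_2\}$, its derivative in $a$ is $(-\Delta+1)^{-1}(\dot u^a-c(a)\kappa z^a)=z^a$. Hence $y^a=Y^a$ on $\bar\omega$, and $y^a$ is the state of $u^a$. Furthermore $y^a(x_1)$ is a constant, which we call $\sigma_1$.

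Put $s(a)=y^a(x_2)$. Since $\varphi^a$ vanishes on $\Sigma^a$, testing $(-\Delta+1+a\kappa)z^a=\dot u^a-\gamma(a)\kappa z^a$ with $\varphi^a$ gives
$$\dot s(a)=-\gamma(a)k(a),\qquad k(a)=\int_\Omega\kappa\varphi^az^a\,dx\in[k_0,16k_0]. \tag{5.3}$$
Thus $s$ is strictly decreasing. We define $S_0=\{\sigma_1\}\times s(\mathcal A)$.

*Step 3. Optimality.* Let $a\in\mathcal A$. Let $u$ be feasible for the level $(\sigma_1,s(a))$, with state $y$. If $\int\kappa y>\int\kappa y^{\bar a}$, then
$$J(u)-J(u^a)>q\bar a/6-\nu\pi/2>0$$
for small $\nu$. Otherwise one of the following cases occurs:

(i) $\int\kappa y=\int\kappa y^b$ for some $b\in[0,\bar a]$;

(ii) $\int\kappa y<\int\kappa y^0$, in which case we put $b=0$.

Write
$$h=u-u^b,\qquad w=y-y^b,\qquad D=F(\cdot,y)-F(\cdot,y^b),\qquad Q=\int_\Omega\varphi^bh\,dx=\int_\Omega|\varphi^b||h|\,dx.$$
From (5.1) we get $\|h\|_1\le Ct+Q/t$ for all $t>0$, and therefore
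$$\|h\|_1^2+\|h\|_{L^1(B)}\le CQ.$$
Since $|\nabla_xG(x,x')|\le C/|x-x'|$ and $|h|\le2$, it follows that on $\omega$
$$|\nabla(-\Delta+1)^{-1}h|\le C\|h\|_{L^1(B)}^{1/2}+C\|h\|_1\le C\sqrt Q.$$
Now $w=(-\Delta+1)^{-1}(h-\kappa D)$. By (5.2), $\|w\|_\infty\le2+\|w\|_\infty/4$, so $\|w\|_\infty\le3$. We also obtain
$$\operatorname{osc}_\omega w\le C\rho\sqrt Q+2M_\rho\sup_\omega|D|. \tag{5.4}$$
Testing the equation of $w$ with $\varphi^b$, and using $w(x_1)=0$, we find
$$s(a)-s(b)=Q-\int_\Omega\kappa\varphi^b(D-bw)\,dx. \tag{5.5}$$

In case (ii), put $R=\sup_\omega w^+$. Then $R\le\operatorname{osc}_\omega w$, and (5.2) gives $|D|\le2\bar aR+C\tau$ and $D\le CR^2+C\tau$. By (5.4), $R\le C\rho\sqrt Q+CM_\rho\tau$. For small $\rho$, (5.5) therefore yields
$$s(a)-s(0)\ge-C(1+M_\rho^2)\tau.$$
But $s(a)-s(0)\le-k_0\int_0^{\bar a/3}\gamma<0$, and this bound does not depend on $\tau$. So case (ii) does not occur if $\tau$ is small.

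In case (i), put $R=\sup_\omega|w|$. Again $R\le\operatorname{osc}_\omega w$, and $|D|\le2\bar aR$. Hence (5.4) gives $R\le C\rho\sqrt Q$. Moreover $|D-bw|\le\gamma(b)R+CR^2$. For small $\rho$, (5.3) and (5.5) give
$$\int_a^b\gamma k\ \ge\ Q-C\rho\gamma(b)\sqrt Q-C\rho^2Q\ \ge\ \frac Q2-\gamma(b)^2 .$$
Since $\gamma(a)=0$, we also have
$$\gamma(b)^2\le2\epsilon_0\Big|\int_a^b\gamma\Big|\le\frac{k_0}2\Big|\int_a^b\gamma\Big|.$$
If $b<a$, these inequalities imply $\int_b^a\gamma\le0$, which is false. Thus $b\ge a$, and $Q\le C\int_a^b\gamma\le C(b-a)^2$. Consequently $\|h\|_1\le C(b-a)$. Since $(u^a)^2=(u^b)^2=1$,
$$J(u)-J(u^a)\ge\frac q2(b-a)-\nu\|h\|_1\ge\Big(\frac q2-C\nu\Big)(b-a).$$
For small $\nu$ this is positive unless $b=a$, and in that case $h=0$. So $u^a$ is the unique global solution.

This control jumps across $\Sigma^a$. Conditions (3.1)–(3.2) would give $u^a=\operatorname{Proj}_{[-1,1]}(-\bar\varphi/\nu)$, which is continuous near $\Sigma^a$. Hence there is no multiplier.

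It remains to see that the level is interior to $E(\mathcal U)$. Since $\gamma(a)=0$, we have $\varphi_{ju^a}=G_j^a$. Every $v\in\mathcal V(u^a)$ therefore satisfies $v_2\ge\theta(a)v_1$, which excludes $-e_2$. By the proof of Theorem 4.1(2), $e_2$ is interior to $\mathcal V(u^a)$. As in the proof of Lemma 4.3, Lemma 2.3 applies to $u^b$ for all $b$ near $a$, with a fixed cone around $e_2$ and a fixed radius. Taking $b$ slightly larger than $a$, we see that
$$E(u^a)=E(u^b)+(s(a)-s(b))e_2$$
is an interior point of $E(\mathcal U)$.

*Step 4. Choice of $\gamma$.* Start from $[\bar a/3,2\bar a/3]$. At stage $i\ge1$, remove from each of the $2^{i-1}$ remaining intervals the middle open interval of length $d_i=d\,2^{-i}i^{-2}$. Here $d$ is chosen so that the total length removed is $\bar a/3$. Let $\mathcal A$ be the resulting Cantor set. On a gap $(a',a'+d_i)$ of stage $i$ put
$$\gamma(a)=\frac{\epsilon_0}{\pi}\,\frac{d_i}{i}\,\sin^2\frac{\pi(a-a')}{d_i}. \tag{5.6}$$
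On the two outer thirds of $[0,\bar a]$ use the same formula, with $\bar a/3$ in place of $d_i$ and with $i=1$. The pieces have disjoint supports and their $C^1$ norms tend to zero. So $\gamma$ has all the properties required in Step 2.

By (5.3), $s$ decreases by at least $c_2\,4^{-i}i^{-5}$ across each gap of stage at most $i$, for some $c_2>0$. A set of smaller diameter thus meets the image under $s$ of at most one of the $2^i$ intervals that remain after stage $i$. Give mass $2^{-i}$ to each of these images. The mass distribution principle yields $\dim_Hs(\mathcal A)\ge1/2$. The reverse inequality follows from Theorem 4.1(2). □

**Remark 5.1.** In [6] the second derivative of the nonlinearity is assumed to be Lipschitz in $y$. This holds if the factor $1/i$ in (5.6) is replaced by $d_i$. Steps 1–3 are unchanged, and $S_0$ then has dimension at least $1/3$. So the exceptional set in Corollary 4.1 can contain uncountably many interior points of the attainable set. In this respect the controls $u^a$ are an elliptic counterpart of Montgomery's abnormal minimizers [19].

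Theorem 5.1 proves that the exponent $1/2$ is optimal along lines. We do not know whether the bound $m-1/2$ is optimal for the whole set $S$.

## References

[1] A.S. Besicovitch and S.J. Taylor, On the complementary intervals of a linear closed set of zero Lebesgue measure. *J. London Math. Soc.* **29** (1954) 449–459.

[2] J.F. Bonnans and E. Casas, An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities. *SIAM J. Control Optim.* **33** (1995) 274–298.

[3] J.M. Borwein, J.V. Burke and A.S. Lewis, Differentiability of cone-monotone functions on separable Banach space. *Proc. Amer. Math. Soc.* **132** (2004) 1067–1076.

[4] P. Cannarsa and P. Cardaliaguet, Perimeter estimates for reachable sets of control systems. *J. Convex Anal.* **13** (2006) 253–267.

[5] E. Casas, Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations. *SIAM J. Control Optim.* **35** (1997) 1297–1327.

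[6] E. Casas, Necessary and sufficient optimality conditions for elliptic control problems with finitely many pointwise state constraints. *ESAIM: COCV* **14** (2008) 575–589.

[7] E. Casas and M. Mateos, Numerical approximation of elliptic control problems with finitely many pointwise constraints. *Comput. Optim. Appl.* **51** (2012) 1319–1343.

[8] E. Casas, J.P. Raymond and H. Zidani, Optimal control problems governed by semilinear elliptic equations with integral control constraints and pointwise state constraints. *Int. Series Num. Math.* **126**, Birkhäuser, Basel (1998) 89–102.

[9] Y. Chabrillac and J.-P. Crouzeix, Continuity and differentiability properties of monotone real functions of several real variables. *Math. Programming Study* **30** (1987) 1–16.

[10] F.H. Clarke, A new approach to Lagrange multipliers. *Math. Oper. Res.* **1** (1976) 165–174.

[11] D.G. de Figueiredo and J.-P. Gossez, Strict monotonicity of eigenvalues and unique continuation. *Comm. Partial Differential Equations* **17** (1992) 339–346.

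[12] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** (2016) 513–534.

[13] P. Grisvard, *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston (1985).

[14] I. Kupka, Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. *Proc. Amer. Math. Soc.* **16** (1965) 954–957.

[15] A. Lerario, L. Rizzi and D. Tiberio, Sard properties for polynomial maps in infinite dimension. Preprint, arXiv:2407.02296.

[16] D. Leykekhman, D. Meidner and B. Vexler, Optimal error estimates for finite element discretization of elliptic optimal control problems with finitely many pointwise state constraints. *Comput. Optim. Appl.* **55** (2013) 769–802.

[17] N. Garofalo and F.-H. Lin, Unique continuation for elliptic operators: a geometric-variational approach. *Comm. Pure Appl. Math.* **40** (1987) 347–366.

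[18] R.T. Rockafellar, Directionally Lipschitzian functions and subdifferential calculus. *Proc. London Math. Soc.* **39** (1979) 331–355.

[19] R. Montgomery, Abnormal minimizers. *SIAM J. Control Optim.* **32** (1994) 1605–1620.

[20] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** (1979) 425–430.

[21] J. Warga, *Optimal Control of Differential and Functional Equations.* Academic Press, New York (1972).
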